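# Converting Functional Sliced Inverse Regression into Functional Linear Regression: a Distribution-Free Transfer Theorem and Its Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Lian (2020) showed that functional sliced inverse regression (FSIR) in a reproducing kernel Hilbert space converges at the rate of functional linear regression (FLR), and suggested that the connection reaches further. We prove that it holds for the data themselves. A randomized map, which uses neither the link function nor the law of the predictor, converts an FSIR sample into an FLR sample with Gaussian errors, up to a vanishing error in total variation. The predictor keeps its law, which need not be Gaussian, and the slopes span the space targeted by FSIR. Hence guarantees for estimators, tests and confidence sets in FLR all pass to FSIR. The same holds for the space targeted by sliced average variance estimation and directional regression. Under a fourth moment condition, the map exists whenever the eigenvalues of $K^{1/2}\Gamma K^{1/2}$ are $o(k^{-3/2})$, which is automatic for a square integrable kernel $K$. The exponent $3/2$ is sharp. The main tool makes a sample mean Gaussian in dimension $o(n^{2/3})$ without knowledge of the underlying distribution.

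*Key words and phrases:* Functional data; Le Cam deficiency; Misspecified regression; Sliced inverse regression.

## 1. Introduction: from a common rate to a common experiment

Let $X\in L_2[0,1]$ be a centered process with injective covariance operator $\Gamma$. Write $X_\beta=\langle\beta,X\rangle$ and $\|\beta\|_\Gamma^2=EX_\beta^2$. In functional dimension reduction the response satisfies
$$Y\perp X\mid (X_{\beta_1},\ldots,X_{\beta_M}),$$
and the parameter is $\mathcal S=\mathrm{span}\{\beta_1,\ldots,\beta_M\}$. The law of $Y$ given the indices is unspecified. FLR with Gaussian errors is a far narrower model, with a far more complete theory.

Results have crossed from the second model to the first one at a time. FSIR was introduced by Ferré and Yao (2003). Wang and Lian (2020) placed the indices in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ and obtained the FLR rate of Cai and Yuan (2012). Chen et al. (2023) found the minimax rate in the principal component framework, and Lian and Li (2014) studied series versions of FSIR and of second-order methods. Balasubramanian et al. (2022) analysed penalized least squares for single-index models with Gaussian predictors. Wang and Lian expressed the belief that the connection with FLR is general. They left open the choice of the penalty and the extension to sliced average variance estimation (SAVE; Cook and Weisberg, 1991) and directional regression (Li and Wang, 2007).

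A general connection can be given an exact meaning: one should be able to produce FLR data from FSIR data. We prove that this is possible, and we determine, up to a logarithm, the eigenvalue decay at which it stops being possible.

Such statements belong to the comparison of experiments. Brown and Low (1996) related Gaussian regression to white noise, and Meister (2011) did so for FLR. Grama and Nussbaum (2002) treated non-Gaussian responses from a known smooth parametric family. These works start from a specified likelihood. In FSIR the link and the law of $X$ are both unknown and need not be smooth, so only moment identities are available.

The usual route from moments to a Gaussian law is the central limit theorem. For $n$ vectors of dimension $d$ with bounded kurtosis, the Wasserstein bound of Bonis (2020) is of order $d/\sqrt n$. That is not enough here, because a square integrable kernel can leave almost $n^{2/3}$ coordinates relevant. We instead add data-dependent noise that cancels the non-Gaussian part of the sample mean, and obtain an error of order $d^{3/2}/n$.

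Section 2 presents the construction. Section 3 states the transfer theorem and the matching impossibility theorem. Section 4 concludes, and the proofs are in the Appendix.

## 2. Methodology

### 2.1 Inverse regression as a misspecified linear model

Call $b$ the *slope* of a real random variable $R$ if $E[(R-X_b)X]=0$. Take $\beta_1,\ldots,\beta_M$ orthonormal for $\|\cdot\|_\Gamma$ and put $Z=(X_{\beta_1},\ldots,X_{\beta_M})^T$. As in Wang and Lian (2020), let $Y$ take values $y_1,\ldots,y_H$ with probabilities $p_1,\ldots,p_H$. Part (i) below is the familiar least squares view of inverse regression (Li and Duan, 1989; Chen and Li, 1998).

**Proposition 1.** *Suppose that $E[X\mid Z]$ is linear in $Z$.*

*(i) The slope of $1\{Y=y_h\}$ lies in $\mathcal S$. Its coordinates in the basis $(\beta_j)$ are $p_hE[Z\mid Y=y_h]$.*

*(ii) Suppose also that $\mathrm{Var}(X\mid Z)$ is nonrandom. Let $Y^\circ$ be a copy of $Y$ independent of $(X,Y)$, and let $\gamma\in L_2[0,1]$. The slope of $(1\{Y=y_h\}-1\{Y^\circ=y_h\})X_\gamma$ lies in $\mathcal S$. Its coordinates are $p_h\{E[ZZ^T\mid Y=y_h]-I\}E[ZX_\gamma]$.*

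The slopes in (i) span the FSIR space, which is $\mathcal S$ under the usual coverage condition. Now add the slopes in (ii), for functions $\gamma$ whose vectors $E[ZX_\gamma]$ span $\mathbb R^M$. Sufficiently many elements of any basis of $L_2[0,1]$ will do. The span then becomes the common target of SAVE and directional regression. In this case two observations are used to form one response vector.

In both cases we observe independent copies of $(X,R)$ with $R\in\mathbb R^q$, and want to learn the slopes $b=(b_1,\ldots,b_q)$. The residual $e=R-X_b$ is uncorrelated with $X$. In general it is non-Gaussian and heteroscedastic, and $E[e\mid X]\ne0$.

### 2.2 Making a sample mean Gaussian

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm of a matrix. Let $\xi_1,\ldots,\xi_m$ be independent copies of $\xi\in\mathbb R^d$, with mean $\mu$. Assume that for some event $F$ and all unit vectors $v$,
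$$E(v^T\xi)^2\le\sigma_0^2,\qquad E[(v^T\xi)^41_F]\le\Lambda,\qquad E[(v^T\xi)^21_{F^c}]\le\Lambda d/m.\tag{2.1}$$
When $F$ is the whole sample space, this is a bound on fourth moments.

Fix $\sigma_1>\sigma_0$, and choose $\kappa>1$ and $c_1$ with $\kappa\sigma_0^2<c_1<\sigma_1^2$. Let $w_1,\ldots,w_m$ be independent two-point variables with mean $1$, variance $\kappa-1$ and third central moment $2$. For a small constant $\rho=\rho(\sigma_0,\sigma_1)$, put
$$u_i=m^{-1/2}\xi_i1\{|\xi_i|^2\le\rho m\},\qquad S=\sum_{i=1}^m u_iu_i^T.$$
If $\kappa S\preceq c_1I$, draw $G\sim N(0,I_d)$ and set
$$\tilde\mu=m^{-1/2}\Big\{\sum_{i=1}^mw_iu_i+(\sigma_1^2I-\kappa S)^{1/2}G\Big\}.\tag{2.2}$$
Otherwise set $\tilde\mu=0$.

**Proposition 2.** *Under (2.1), the law of $\tilde\mu$ is within total variation distance $C(d^{3/2}/m+|\mu|^2)$ of $N(\mu,\sigma_1^2I/m)$. The constant $C$ depends only on $\sigma_0,\sigma_1$ and $\Lambda$.*

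We apply this after centering at a preliminary estimate, so that $|\mu|$ is small. The moments of $w$ are chosen to give
$$E\exp(ws-\kappa s^2/2)=1+s+O(s^4).\tag{2.3}$$
Thus the conditional characteristic function of $\tilde\mu$ is affine in each $u_i$, up to fourth order. To that order its expectation depends on the law of $u_i$ only through the mean.

Multipliers with a prescribed third moment come from the wild bootstrap (Mammen, 1993), where they imitate skewness. Here they remove it. Zhilova (2020) combines moment matching with a Gaussian component to improve bootstrap bounds. Lou et al. (2025) approximate signed kernels to pass between specified parametric families.

### 2.3 The conversion

We set aside a fraction of the curves. Four small blocks and one main block of the remaining observations are used as follows.

1. The first block selects a space $V$ of dimension $o(n^{2/3})$ that approximates $b$ within $o(n^{-1/2})$.
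2. The second block gives nearly orthonormal coordinates on $V$.
3. The third block gives a rough estimate of $b$. It is corrected twice using (2.2), first on the fourth block and then on the main block. The result is nearly Gaussian, with known covariance.
4. This estimate is evaluated on the curves set aside. Correlated Gaussian noise is added to make the errors independent with a common variance.

## 3. The transfer theorem and its boundary

Let $K$ be a known bounded, injective, nonnegative operator on $L_2[0,1]$. Let $\mathcal H_K$ be the range of $K^{1/2}$, with $\|K^{1/2}f\|_{\mathcal H_K}=\|f\|$. This includes the RKHS setting, and also $K=I$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $T=K^{1/2}\Gamma K^{1/2}$.

Fix $q$, constants $L,\sigma>0$ and a sequence $(r_k)$. Let $\mathcal P$ be the set of laws of $(X,R)$ satisfying the following assumptions.

(A1) $R=X_b+e$, with $E[e_hX]=0$ and $\|b_h\|_{\mathcal H_K}\le L$ for $h\le q$.

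(A2) For all $\gamma,\gamma_1,\ldots,\gamma_q\in L_2[0,1]$,
$$E[X_\gamma^4(1+|e|^4)]\le L\|\gamma\|_\Gamma^4,\qquad E\Big(\sum_he_hX_{\gamma_h}\Big)^2\le\sigma^2\sum_h\|\gamma_h\|_\Gamma^2.$$

(A3) $E\|X\|^2<\infty$, $\Gamma$ is injective, and $s_k\le r_k$ for all $k$.

By Proposition 1, (A1) holds for some $L$ when $\mathcal S\subset\mathcal H_K$. The first part of (A2) is the moment condition of Cai and Yuan (2012), weighted by the residual. It is stronger than the coordinatewise condition of Wang and Lian (2020). For the responses in Proposition 1 it holds whenever $EX_\gamma^8\le C\|\gamma\|_\Gamma^8$ for all $\gamma$. The second part only names the noise level, since the first implies it with $\sigma^2=\sqrt L$.

For $P\in\mathcal P$, let $Q_{P,\tau}$ be the law of
$$(X,\;X_b+\tau\epsilon),\qquad \epsilon\sim N(0,I_q)\text{ independent of }X,$$
where $b$ and the law of $X$ are those of $P$. This is an ordinary FLR model.

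**Theorem 1.** *Suppose that $r_k=o(k^{-3/2})$. Let $0<\delta<1$ and $\tau^2>\sigma^2\delta/(1-\delta)$. There are Markov kernels $\mathcal K_n$, not depending on $P$, such that*
$$\sup_{P\in\mathcal P}d_{TV}\big(\mathcal K_nP^{\otimes n},\,Q_{P,\tau}^{\otimes\lfloor\delta n\rfloor}\big)\longrightarrow0.$$

The eigenvalue condition costs nothing in the setting of Wang and Lian (2020). A square integrable kernel has eigenvalues $\mu_k=o(k^{-1/2})$. The singular value inequality for the product $\Gamma^{1/2}K^{1/2}$ gives
$$s_{2k-1}\le\mu_k\,\mathrm{tr}(\Gamma)/k=o(k^{-3/2}).$$
So the condition holds for every such kernel, uniformly over covariances of bounded trace, however they are aligned.

The constant is also sharp as $\delta\to0$. The ratio of sample size to error variance in the output can be made arbitrarily close to $n/\sigma^2$. It cannot be made larger if $\mathcal P$ contains the Gaussian linear model with variance $\sigma^2$, because randomization cannot improve the best test between two slopes at distance $n^{-1/2}$.

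The transfer principle follows at once.

**Corollary 1.** *Under the conditions of Theorem 1, let $\phi_n$ be any procedure for $\lfloor\delta n\rfloor$ FLR observations, and let $\ell_n(\cdot,P)$ be any loss with values in $[0,1]$. The risk of $\phi_n$ on the converted sample differs from its risk under $Q_{P,\tau}$ by $o(1)$, uniformly in $P$, $\phi_n$ and $\ell_n$.*

Rates in probability in any norm, levels and powers of tests, and coverage of confidence sets are all preserved. Suppose, for example, that $K$ is square integrable and $s_k\asymp k^{-2r}$. On the converted sample the estimator of Cai and Yuan (2012) retains its bound $\|\hat b_h-b_h\|_\Gamma^2=O_p(n^{-2r/(2r+1)})$. By Proposition 1(ii), this covers the space targeted by SAVE and directional regression. Any rule for choosing the penalty that is justified in FLR is justified here. Any test that is exact under Gaussian errors has asymptotically exact level, whatever its degrees of freedom.

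We next show that the exponent $3/2$ belongs to the problem. The conversion can fail even for a single index and a binary response.

**Theorem 2.** *Fix $K$ and an injective covariance operator $\Gamma_0$. Suppose that the eigenvalues of $K^{1/2}\Gamma_0K^{1/2}$ satisfy $s^0_k\ge c\,k^{-3/2}(\log k)^6$ for some $c>0$. Take $q=1$, $r_k=2s_k^0$, any $\sigma>0$ and $L$ sufficiently large. Let $\mathcal P_0\subset\mathcal P$ consist of the laws for which $EX=0$, $\Gamma_0/2\preceq\Gamma\preceq2\Gamma_0$, $R=\mathrm{sign}(X_b)$, and $E[X\mid X_b]$ is linear in $X_b$. Then, for all $\delta\in(0,1)$ and $\tau>0$,*
$$\inf_{\mathcal K}\sup_{P\in\mathcal P_0}d_{TV}\big(\mathcal KP^{\otimes n},\,Q_{P,\tau}^{\otimes\lfloor\delta n\rfloor}\big)\longrightarrow1,$$
*where the infimum is over all Markov kernels.*

For an example take $K=I$, and let $\Gamma_0$ be the covariance of fractional Brownian motion with Hurst index $h$. Its eigenvalues have order $k^{-2h-1}$ (Bronski, 2003). Over predictors with comparable covariance, conversion is possible for $h>1/4$ and impossible for $h<1/4$.

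In the proof, the information on the high-frequency part of $b$ is carried by about $n^{1/3}$ unusual curves. These have too few possible configurations to spread that information over many more than $n^{2/3}$ coordinates, as an FLR sample does. The counting step is modelled on the converse for channel resolvability (Han and Verdú, 1993).

## 4. Conclusion

For every square integrable kernel, and for unknown non-Gaussian predictors satisfying (A2), inverse regression data can be converted into Gaussian FLR data. The transfer of convergence rates is one consequence among many. Outside that setting the conversion has a boundary at eigenvalue decay $k^{-3/2}$.

The conversion goes in one direction, since a particular link can be more informative than the linear model. Theorem 2 rules out conversion of the data but does not say that estimation rates differ. A logarithmic gap remains at the boundary, and we have not determined how the boundary moves under higher moment assumptions. We also make no claim of computational efficiency for the second step of the construction.

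## Appendix: proofs

### A.1 Proof of Proposition 1

The process $W=X-\sum_jZ_j\Gamma\beta_j$ is centered and uncorrelated with $Z$. Linearity and conditional independence give $E[W\mid Z,Y]=0$. Substituting for $X$ in $E[1\{Y=y_h\}X]$ proves (i).

In (ii), $E[RX]=E[(1\{Y=y_h\}-p_h)X_\gamma X]$ and $X_\gamma=Z^TE[ZX_\gamma]+\langle\gamma,W\rangle$. The terms linear in $W$ vanish. So does the quadratic term, because $E[W\otimes W\mid Z,Y]$ is constant. The remaining term is the stated one. ∎

### A.2 Proof of Proposition 2

We may assume $d^{3/2}\le m$. Let $u,u'$ be independent copies of $u_1$.

**Lemma 1.** *Assume (2.1) and $d\le m$. The following hold with $C$ depending only on $\sigma_0,\Lambda,\rho$ and $\eta$.*

*(a) $|\sqrt m\,Eu-\mu|\le C(d/m)^{3/2}$.*

*(b) $E(u^TJu')^4\le C\|J\|^4d^3/m^4$ for every fixed matrix $J$.*

*(c) If $\eta>0$ and $\rho\le\eta^2/\{4(\sigma_0^2+\eta)\}$, then $P(\|S\|>\sigma_0^2+\eta)\le Cd^3/m^2$.*

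*Proof.* By (2.1), $E|\xi|^41_F\le\Lambda d^2$ and $E|\xi|^21_{F^c}\le\Lambda d^2/m$. Hence $P(|\xi|^2>\rho m)\le Cd^2/m^2$. Hölder's inequality on $F$ and the Cauchy–Schwarz inequality on $F^c$ bound the truncation bias in any direction by
$$C(d^2/m^2)^{3/4}+C(d/m)^{1/2}(d^2/m^2)^{1/2}.$$
This proves (a).

Put $\bar\xi=\sqrt m\,u$. Then $E|\bar\xi|^4\le\Lambda d^2+\rho m\cdot\Lambda d^2/m\le Cd^2$. Consider $E(\bar\xi^TJ\bar\xi')^4$ with $\|J\|=1$. On the event that one copy lies in $F$, conditioning on the other gives a contribution of at most $2\Lambda E|\bar\xi|^4$. The event that both lie in $F^c$ contributes at most $(\rho m)^2(\Lambda d/m)(\Lambda d^2/m)$. This proves (b).

For (c), let $M_i=u_iu_i^T-Euu^T$. Splitting according to $F$ gives $E|\bar\xi|^2(v^T\bar\xi)^2\le Cd$ for unit $v$, so $\|EM_i^2\|\le Cd/m^2$. Put $O=\sum_{i\ne j}M_iM_j$. Independence and centering give
$$E|O|^2\le2m^2\,\mathrm{tr}\{(EM_1^2)^2\}\le Cd^3/m^2.$$
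Also $M_i^2\preceq2\rho\,u_iu_i^T+2(Euu^T)^2$. Therefore $t=\|S-ES\|$ satisfies
$$t^2\le2\rho(\sigma_0^2+t)+2\sigma_0^4/m+\|O\|.$$
If $t>\eta$, the first term on the right is at most $t^2/2$, and so $2\sigma_0^4/m+\|O\|>\eta^2/2$. Markov's inequality for the square of this quantity proves (c). ∎

*Replacing one observation.* Fix a matrix $\Sigma\succeq(\sigma_1^2-c_1)I$ and put $\bar u=Eu$. We claim that
$$\big\|E\,N(wu,\Sigma-\kappa uu^T)-N(\bar u,\Sigma)\big\|_{L_1}\le C(d^{3/2}/m^2+|\bar u|^2),\tag{A.1}$$
where the expectation mixes over $w$ and $u$.

Put $a=\Sigma^{-1/2}u$ and $a'=\Sigma^{-1/2}u'$, and expand $\exp(ws-\kappa s^2/2)=\sum_kg_k(w)s^k$. Cauchy's estimate on the circle $|s|=\sqrt k$ gives $k!\,g_k(w)^2\le C_0^k$. Choose $\rho$ so small that $\max(\kappa,C_0)\rho/(\sigma_1^2-c_1)\le1/2$, and that Lemma 1(c) applies with $\sigma_0^2+\eta=c_1/\kappa$.

Let $H_k(a;y)=|a|^k\mathrm{He}_k(a^Ty/|a|)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. For $y\sim N(0,I)$,
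$$E[H_k(a;y)e^{\theta^Ty-|\theta|^2/2}]=(a^T\theta)^k,\qquad E[H_k(a;y)H_l(a';y)]=1\{k=l\}\,k!\,(a^Ta')^k.$$
The series $\sum_kg_k(w)H_k(a;y)$ therefore converges in $L_2(N(0,I))$. By comparison of Laplace transforms, it is the density of $N(wa,I-\kappa aa^T)$ relative to $N(0,I)$.

By (2.3), $Eg_0=Eg_1=1$ and $Eg_2=Eg_3=0$. With $\bar a=Ea$, the mixture thus has relative density $1+\bar a^Ty+f(y)$, where
$$\|f\|_{L_2}^2=\sum_{k\ge4}k!\,(Eg_k)^2E(a^Ta')^k\le2C_0^4E(a^Ta')^4\le Cd^3/m^4$$
by Lemma 1(b). The relative density of $N(\bar a,I)$ differs from $1+\bar a^Ty$ by at most $|\bar a|^2$ in $L_2$. This proves (A.1).

*Replacing all observations.* We use Lindeberg's method with a stopping rule. Put $S_j=\sum_{i\le j}u_iu_i^T$ and $\mathcal E_j=\{\kappa S_j\preceq c_1I\}$. These events decrease in $j$. Define the sub-probability measures
$$\nu_j=E\Big[1_{\mathcal E_j}\,N\Big(\sum_{i\le j}w_iu_i+(m-j)\bar u,\;\sigma_1^2I-\kappa S_j\Big)\Big].$$
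Changing $1_{\mathcal E_j}$ to $1_{\mathcal E_{j-1}}$ alters $\nu_j$ by mass $P(\mathcal E_{j-1}\setminus\mathcal E_j)$. The covariance stays positive by the choice of $\rho$. After this change, condition on the first $j-1$ pairs $(w_i,u_i)$ and compare with $\nu_{j-1}$ using (A.1). Summing over $j$ gives
$$\|\nu_m-\nu_0\|_{L_1}\le P(\mathcal E_m^c)+C(d^{3/2}/m+m|\bar u|^2).$$

The law of $\sqrt m\,\tilde\mu$ differs from $\nu_m$ by mass $P(\mathcal E_m^c)\le Cd^3/m^2$. Finally $\nu_0=N(m\bar u,\sigma_1^2I)$, and Lemma 1(a) gives $|m\bar u-\sqrt m\mu|\le Cd^{3/2}/m$ and $m|\bar u|^2\le2|\mu|^2+C(d/m)^3$. ∎

### A.3 Proof of Theorem 1

All bounds are uniform over $\mathcal P$. Choose $\sigma<\sigma_0<\sigma_1$ and $\varepsilon>0$ with
$$\sigma_1^2(1+\varepsilon)\delta<\tau^2(1-\delta-4\varepsilon).\tag{A.2}$$
Set aside $n'=\lfloor\delta n\rfloor$ curves. The four small blocks have size $m=\lfloor\varepsilon n\rfloor$, and the main block has size $n_1=n-n'-4m$.

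Since $\sum_{j>k/2}r_j=o(k^{-1/2})$, there are integers $D=D_n\ge\sqrt n$ with
$$D=o(n^{2/3}),\qquad D^{-1}\sum_{j>D/2}r_j=o(n^{-1}).$$
Put $D_0=\lceil n^{4/9}\rceil$.

**Step 1: approximation spaces.** Let $\hat T$ be the average of $(K^{1/2}X)\otimes(K^{1/2}X)$ over the first block. Let $\hat s_k$ be its eigenvalues and $\Pi_k$ the projection onto its first $k$ eigenfunctions. Put $V_k=K^{1/2}\mathrm{range}(\Pi_k)$.

We use the small-ball method (Koltchinskii and Mendelson, 2015). Let $\lambda=n^{-5/4}$, and consider all $g$ with $\langle g,Tg\rangle=1$ and $\lambda\|g\|^2\le1$. By (A2) and the Paley–Zygmund inequality, the variable $\min(\langle g,K^{1/2}X\rangle^2,1)$ has mean bounded away from zero. By symmetrization and contraction, the expected supremum over $g$ of the deviation of its sample mean is at most
$$C\big[\mathrm{tr}\{T(T+\lambda I)^{-1}\}/m\big]^{1/2}\le C\lambda^{-1/3}m^{-1/2}\to0.$$
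By homogeneity, with probability tending to one,
$$\langle g,Tg\rangle\le C\langle g,\hat Tg\rangle+\lambda\|g\|^2\quad\text{for all }g.$$
Taking $g=(I-\Pi_k)K^{-1/2}b_h$ gives $\mathrm{dist}_\Gamma(b_h,V_k)^2\le C(\hat s_{k+1}+\lambda)$.

Moreover $\hat s_{k+1}\le(2/k)\sum_{j>k/2}\hat s_j$, and Ky Fan's principle gives $E\sum_{j>k/2}\hat s_j\le\sum_{j>k/2}s_j$. Hence
$$\mathrm{dist}_\Gamma(b_h,V_D)^2=o_p(n^{-1}),\qquad \mathrm{dist}_\Gamma(b_h,V_{D_0})^2=o_p(n^{-2/3}).\tag{A.3}$$
Condition on the first block, on an event of probability tending to one where these bounds hold with deterministic $o(\cdot)$ terms. Write $V=V_D$.

**Step 2: coordinates.** We use a median of means with a Vapnik–Chervonenkis (VC) bound, as in Depersin (2020). Divide the second block into $J=C_1D$ groups of size $\lfloor m/J\rfloor$, and put $\eta=(20LJ/m)^{1/2}$. Call a group bad for $\gamma\in V$ if its average of $X_\gamma^2$ differs from $\|\gamma\|_\Gamma^2$ by more than $\eta\|\gamma\|_\Gamma^2$. By Chebyshev's inequality this has probability at most $1/10$.

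A family of sets with $D$ real parameters, defined by a bounded number of polynomial inequalities of bounded degree, has VC dimension $O(D)$ (Goldberg and Jerrum, 1995). The bad events form such a family. For a large integer $C_1$, the VC inequality shows that, with probability tending to one, fewer than half of the groups are bad for every $\gamma$.

The median of the group averages is then within a factor $1\pm\eta$ of $\|\gamma\|_\Gamma^2$, for all $\gamma\in V$. From a countable dense list of positive definite quadratic forms on $V$, select the first having this property with $2\eta$ in place of $\eta$. Take a basis $\gamma_1,\ldots,\gamma_D$ orthonormal for that form. Put $x=(X_{\gamma_1},\ldots,X_{\gamma_D})^T$ and $\Delta=I-Exx^T$. Then
$$\|\Delta\|\le C\sqrt{D/n}.\tag{A.4}$$
Condition also on the second block, on this event.

**Step 3: a Gaussian estimate.** Let the $D\times q$ matrix $B$ hold the coordinates of the $\Gamma$-orthogonal projections of $b_1,\ldots,b_q$ onto $V$. Then $|B|\le C$ and $E[xR^T]=(I-\Delta)B$. Let $B_0$ be the average of $xR^T$ over the third block. Since $E|x|^2|R|^2\le CD$, (A.4) gives $|B_0-B|^2=O_p(D/n)$.

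Fix any $C'$ and any matrix $B'$ with $|B'-B|^2\le C'D/n$. Consider
$$\xi=x(R-B'^Tx)^T=x(e+z)^T\in\mathbb R^{D\times q},\qquad z=X_b-B'^Tx.$$
Its mean is $(I-\Delta)(B-B')=o(1)$. Each $z_h$ is a linear functional of $X$ with second moment $O(D/n)$, by (A.3).

For a matrix $v$ with $|v|=1$ we have $\langle v,\xi\rangle=(v^Tx)^T(e+z)$. By (A2),
$$E|v^Tx|^2|z|^2\le CD/n,\qquad E|v^Tx|^4|e|^4\le C,\qquad E\{(v^Tx)^Te\}^2\le\sigma^2(1+\|\Delta\|).$$
Thus (2.1) holds for large $n$, with $d=qD$ and $F=\{|z|\le|e|\}$, at either sample size $m$ or $n_1$. The error in Proposition 2 tends to zero. Note that the map (2.2) does not depend on $C'$.

Define $B_1=B_0+\tilde\mu$, using the fourth block and $B'=B_0$. Define $B_2=B_1+\tilde\mu$, using the main block and $B'=B_1$. Up to $o(1)$ in total variation,
$$B_1-B=\Delta(B_0-B)+\sigma_1m^{-1/2}N_1,$$
where $N_1$ is an independent standard Gaussian matrix. In particular $|B_1-B|^2=O_p(D/n)$, so Proposition 2 applies again. Up to a further $o(1)$,
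$$B_2-B=\Delta^2(B_0-B)+\sigma_1m^{-1/2}\Delta N_1+\sigma_1n_1^{-1/2}N_2,$$
with $N_2$ another independent standard Gaussian matrix. By (A.4),
$$n|\Delta^2(B_0-B)|^2=O_p(D^3/n^2),\qquad |\Delta^2|^2\le D\|\Delta\|^4=O(D^3/n^2).$$
Given $B_0$, these two quantities bound, up to a constant, the Kullback–Leibler divergence of this Gaussian law from $N(B,\sigma_1^2I/n_1)$. Both vanish. We may therefore proceed as if $B_2\sim N(B,\sigma_1^2I/n_1)$, independently of the curves set aside.

**Step 4: new responses.** A few of these curves may have very large coordinates, and for them we use only $V_{D_0}$. Let $P_0$ be the orthogonal projection of $\mathbb R^D$ onto the subspace corresponding to $V_{D_0}$. For a small constant $\rho'$, put $\tilde x=x$ if $|x|^2\le\rho'n'$, and $\tilde x=P_0x$ otherwise. The second case has probability $\pi\le CD^2/n^2$.

For unit $v$ and large $n$,
$$E(v^T\tilde x)^4\le C,\qquad E(v^T\tilde x)^2\le1+\|\Delta\|+C\sqrt\pi\le1+\varepsilon/2.$$
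The probability that some $|\tilde x_j|^2$ exceeds $\rho'n'$ is at most $CD_0^2/n\to0$. Let $\mathbf x$ be the $n'\times D$ matrix with rows $\tilde x_j^T$. Lemma 1(c) gives $\|\mathbf x\|^2\le(1+\varepsilon)n'$ with probability tending to one. By (A.2), the matrix
$$\Omega=\tau^2I_{n'}-(\sigma_1^2/n_1)\,\mathbf x\mathbf x^T$$
is then nonnegative definite.

Output the $n'$ curves, with responses given by the rows of $\mathbf xB_2+\Omega^{1/2}N_3$, where $N_3$ is a new standard Gaussian matrix. If $\Omega$ is not nonnegative definite, output zero responses.

Given the curves, and when $\Omega\succeq0$, the responses are independent $N(B^T\tilde x_j,\tau^2I_q)$. Their divergence from the FLR responses is $(2\tau^2)^{-1}\sum_j|(X_j)_b-B^T\tilde x_j|^2$. By the Cauchy–Schwarz inequality and (A2), its expectation is at most
$$Cn\sum_h\mathrm{dist}_\Gamma(b_h,V)^2+Cn\sqrt\pi\,|(I-P_0)B|^2.$$
Since $V_{D_0}\subset V$, we have $|(I-P_0)B|^2\le C\sum_h\mathrm{dist}_\Gamma(b_h,V_{D_0})^2$. By (A.3) the last display is $o(1)+D\cdot o(n^{-2/3})=o(1)$. Pinsker's inequality and averaging over the first two blocks complete the proof. ∎

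### A.4 Proof of Theorem 2

Put $\ell=\log n$, $a=\log\ell$, $A=2\sqrt\ell$, and
$$p=(aA^2)^{4/3}n^{-2/3},\qquad m=np,\qquad D=\lceil a\,n^{2/3}\ell^{11/3}\rceil,\qquad N=n^4.$$
Direct substitution gives
$$\frac{a^2D}{m^2\ell}\to\infty,\qquad \frac mD\to0,\qquad np^2\to0,\qquad \frac{a^2}{ns^0_{D+1}}\to0.\tag{A.5}$$

**Step 1: a random model.** Draw $v\sim N(0,I_D/D)$. Given $v$, draw $V_1,\ldots,V_N$ independently from $N(v,I_D)$, and let $\bar v$ be their mean. With prior probability tending to one,
$$\big||v|-1\big|\le\frac1\ell,\quad |\bar v-v|\le\frac1n,\quad \min_i|V_i|^2\ge \frac D2,\quad \sup_{|f|=1}\frac1N\sum_i(f^TV_i)^4\le50.\tag{A.6}$$
The last bound holds because the empirical fourth moment tensor of the $V_i-v$ has mean squared Frobenius error $O(D^4/N)$. In Steps 1–3 we fix a realization satisfying (A.6). All estimates are uniform over such realizations.

Let $\theta$ be the multiple of $\bar v$ with $|\theta|<1$ that solves
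$$A\theta/(1+|\theta|^2)=p^{3/4}\bar v.\tag{A.7}$$
Take independently a uniform sign $\chi$, a Bernoulli($p$) variable $\omega$, an index $I$ uniform on $\{1,\ldots,N\}$, and standard Gaussians $G_0\in\mathbb R$ and $G\in\mathbb R^D$. Define
$$W=G+\chi\omega p^{-1/4}V_I,\qquad U=G_0+\chi A-\chi\omega p^{-1/4}\theta^TV_I,$$
$$Z=U+\theta^TW=G_0+\theta^TG+\chi A,\qquad R=\mathrm{sign}(Z).$$

Let $\psi_k$ be the orthonormal eigenfunctions of $K^{1/2}\Gamma_0K^{1/2}$, and put $\gamma_k=K^{1/2}\psi_k/\sqrt{s_k^0}$. Let $X^\circ$ be an independent centered Gaussian process with covariance $\Gamma_0$. With $x=(U/A,W^T)^T$, set
$$X=X^\circ+\sum_{k\le D+1}(x_k-X^\circ_{\gamma_k})\Gamma_0\gamma_k.$$
Then $X_{\gamma_k}=x_k$ for $k\le D+1$, so $U$ and $W$ are known functions of $X$.

**Step 2: the model belongs to $\mathcal P_0$.** By (A.7),
$$E[W\mid\chi,Z]=\frac{\theta(Z-\chi A)}{1+|\theta|^2}+\chi p^{3/4}\bar v=\frac{\theta Z}{1+|\theta|^2}.$$
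Since $U=Z-\theta^TW$, it follows that $E[X\mid Z]$ is linear. The slope of $R$ therefore satisfies $X_b=c_nZ$, with $c_n=E|Z|/EZ^2=(1+o(1))/A$. Its coefficient on $W$ is
$$b_W=c_n\theta=(1+o(1))\,a\,n^{-1/2}\bar v.$$
By (A.5), $\|b\|_{\mathcal H_K}^2\le(c_nA)^2/s_1^0+|b_W|^2/s_{D+1}^0=1/s_1^0+o(1)$.

We have $Ex=0$. By (A.6), $\|Exx^T-I\|\to0$ and $E(f^Tx)^4\le C$ for unit $f$. This gives the bounds on $\Gamma$, and hence (A3). The first part of (A2) follows because $|e|\le1+c_n|Z|$, the variable $c_nZ$ has bounded eighth moment, and $Z$ is independent of $(\omega,I)$. Finally $Ee^4\to0$, so the second part holds for large $n$.

**Step 3: a property of FLR samples.** From a sample of $\lfloor\delta n\rfloor$ pairs $(X'_j,R'_j)$, keep those with $|W'_j|^2\le2D$ and compute
$$y=\sum_jR'_jW'_j\Big/\Big(\sum_jR_j'^2\Big)^{1/2},$$
with $0/0=0$. Under $Q_{P,\tau}$, with probability tending to one, the pairs kept are exactly those with $\omega=0$. For these pairs, $W'\sim N(0,I)$ is independent of $U'$, and $R'=c_nU'+b_W^TW'+\tau\epsilon$.

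Given all their values $(U'_j,R'_j)$, the statistic computed from these pairs is Gaussian with covariance at most $I$. Its conditional mean is
$$\frac{\sum_jR_j'(R_j'-c_nU_j')}{(\tau^2+|b_W|^2)(\sum_jR_j'^2)^{1/2}}\;b_W=(1+o_p(1))\,a_1\bar v,\qquad a_1=a\sqrt{\frac{\delta}{1+\tau^2}}.$$

Let $\mathcal M$ be the set of vectors $\mu=(V_{i_1}+\cdots+V_{i_k})/(D+k)$ with $k\le2m$ and $|\mu|^2\le3m/D$. It has at most $(N+1)^{2m}$ elements. Define
$$\mathcal A=\{y:\ v^Ty\ge a_1/2,\ \ |y|^2\le2D,\ \ \mu^Ty\le a_1/4\text{ for all }\mu\in\mathcal M\}.$$
The first two requirements hold with probability tending to one, because $a_1\to\infty$ and $a_1^2=o(D)$. Since $m/D\to0$, the conditional means of all the $\mu^Ty$ are below $a_1/8$ with probability tending to one. The third requirement thus fails with probability at most
$$o(1)+(N+1)^{2m}\exp\{-a_1^2D/(384m)\},$$
which vanishes by (A.5). Hence $y\in\mathcal A$ with probability tending to one under the FLR law.

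**Step 4: no converted sample has this property.** In the original sample, replace each $R_i$ by $\chi_i$. This changes the sample with probability at most $n\cdot n^{-2+o(1)}$. Next delete the term $\chi\omega p^{-1/4}\theta^TV_I$ from each $U_i$. Because of the Gaussian term $G_0$, the Kullback–Leibler cost is at most $Cnp^{1/2}|\theta|^2\le Cnp^2\to0$.

Let $I_1,\ldots,I_k$ be the indices attached to the observations with $\omega=1$, so that $k\sim\mathrm{Bin}(n,p)$. The modified sample can be generated from $V_{I_1},\ldots,V_{I_k}$ by a randomization that does not involve the model. For any kernel $\mathcal K$, the same is true of the statistic $y$ computed from its output.

Now average over the unrestricted prior. With probability tending to one, $k\le2m$ and the indices are distinct. Given such indices, the observed vectors are independent $N(v,I)$ conditionally on $v$. The law of $v$ given these vectors and $y$ is therefore
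$$N\big(\hat\mu,\ I/(D+k)\big),\qquad \hat\mu=(V_{I_1}+\cdots+V_{I_k})/(D+k).$$
Also $\hat\mu\sim N(0,kI/\{D(D+k)\})$, so $\hat\mu\in\mathcal M$ with probability tending to one.

If $\hat\mu\in\mathcal M$ and $y\in\mathcal A$, then $(v-\hat\mu)^Ty\ge a_1/4$ and $|y|^2\le2D$. Given the observed vectors and such a $y$, the variable $(v-\hat\mu)^Ty$ is centered Gaussian with variance at most $2$. This event therefore has probability at most $\exp(-a_1^2/64)\to0$.

So the prior average of the probability that $y\in\mathcal A$ tends to zero for the converted sample, uniformly in $\mathcal K$. By Step 3 the corresponding probability tends to one for the FLR sample, on every realization satisfying (A.6). These realizations have prior probability tending to one and define laws in $\mathcal P_0$. The theorem follows. ∎

## References

Balasubramanian, K., Müller, H.-G. and Sriperumbudur, B. K. (2022). Functional linear and single-index models: a unified approach via Gaussian Stein identity, arXiv:2206.03975.

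Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, *Probability Theory and Related Fields* **178**: 827–860.

Bronski, J. C. (2003). Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions, *Journal of Theoretical Probability* **16**: 87–100.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise, *Annals of Statistics* **24**: 2384–2398.

Cai, T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression, *Journal of the American Statistical Association* **107**: 1201–1216.

Chen, C.-H. and Li, K.-C. (1998). Can SIR be as popular as multiple linear regression?, *Statistica Sinica* **8**: 289–316.

Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression, arXiv:2307.02777.

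Cook, R. D. and Weisberg, S. (1991). Sliced inverse regression for dimension reduction: Comment, *Journal of the American Statistical Association* **86**: 328–332.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension, arXiv preprint.

Ferré, L. and Yao, A. (2003). Functional sliced inverse regression analysis, *Statistics* **37**: 475–488.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* **18**: 131–148.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression, *Mathematical Methods of Statistics* **11**: 1–36.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics, *IEEE Transactions on Information Theory* **39**: 752–772.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration, *International Mathematics Research Notices* **2015**: 12991–13008.

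Li, B. and Wang, S. (2007). On directional regression for dimension reduction, *Journal of the American Statistical Association* **102**: 997–1008.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation, *Annals of Statistics* **17**: 1009–1052.

Lian, H. and Li, G. (2014). Series expansion for functional sufficient dimension reduction, *Journal of Multivariate Analysis* **124**: 150–165.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs, arXiv:2510.07250.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models, *Annals of Statistics* **21**: 255–285.

Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem, *Annals of Statistics* **39**: 1471–1495.

Wang, G. and Lian, H. (2020). Functional sliced inverse regression in a reproducing kernel Hilbert space: a theoretical connection to functional linear regression, *Statistica Sinica*, doi:10.5705/ss.202017.0277.

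Zhilova, M. (2020). Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap, *Annals of Statistics* **48**: 1922–1939.
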